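# A SHORT PROOF OF UNIFORM ORACLE EFFICIENCY FOR TWO-STEP ESTIMATION OF GENERALIZED ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yang and Härdle bounded the uniform distance between the spline-backfitted kernel estimator of a generalized additive model and its oracle counterpart by $O_{a.s.}(n^{-1/2}\log n)$. We give a short proof under their assumptions: fixed dimension, a continuous positive design density on the unit cube, smooth components and link, geometric strong mixing, error moments of order above $5/2$, and their orders of bandwidth and knot number. The proof gives the slightly sharper rate $n^{-1/2}(\log n)^{1/2}$. It rests on an elementary maximum principle for additive linear splines and on one linearization, which is used three times.

## 1. Introduction

The generalized additive model (GAM) of Hastie and Tibshirani (1990) relates responses $Y_i$ to predictors $\mathbf X_i=(X_{i1},\dots,X_{id})^{\mathrm T}$ in $\chi=[0,1]^d$ by

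$$Y_i=b'\{m(\mathbf X_i)\}+\sigma(\mathbf X_i)\varepsilon_i,\qquad m(\mathbf u)=c+\sum_{\alpha=1}^d m_\alpha(u_\alpha).\tag{1.1}$$

Here $b'$ is a known inverse link, $\mathrm E(\varepsilon_i\mid\mathbf X_i)=0$, $\mathrm E(\varepsilon_i^2\mid\mathbf X_i)=1$ and $\mathrm E\,m_\alpha(X_{i\alpha})=0$. If $m_{-1}=m-m_1$ were known, $m_1$ could be estimated by a univariate kernel likelihood fit, called the oracle smoother. The spline-backfitted kernel (SBK) estimator is the same fit with an undersmoothed spline estimate in place of $m_{-1}$.

Spline estimation of (1.1) goes back to Stone (1986), and smooth backfitting was studied by Yu, Park and Mammen (2008). For independent data, Horowitz and Mammen (2004) proved an oracle property for a two-stage estimator with a link function. For the identity link, Wang and Yang (2007) introduced the SBK method. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2016) compared other two-step smoothers with their oracles.

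The closest work is Liu, Yang and Härdle (2013), henceforth LYH; our references to their statements are to the preprint version. Their main result, Theorem 4, is that the SBK and oracle smoothers differ by $O_{a.s.}(n^{-1/2}\log n)$ uniformly on $[0,1]$ for geometrically mixing data. Liu, Härdle and Zhang (2017) give the same bound in a partially linear model. The proof in LYH first derives the uniform rate of the oracle smoother. It then compares a chain of random Hessian matrices in order to split the spline coefficients into bias, noise and remainder. Finally it carries each part through the kernel step.

We prove that theorem, with rate $n^{-1/2}(\log n)^{1/2}$, under Assumptions (A1)–(A7) below, which are implied by theirs. None of those three stages is needed, for the following reasons.

1. We compare the two kernel scores at every value of the local parameter. No convergence result for the oracle smoother is then required.
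2. We control the spline fit in the supremum norm, through a deterministic inequality. A single Taylor expansion then serves both steps of the estimator, and no random matrix is inverted.
3. The error in $m_{-1}$ does not depend on $u_1$, so the kernel can be integrated out, leaving a bounded weight. The spline likelihood equation turns the resulting integral into one average of the errors with bounded, nonrandom weights.

The individual devices have a history. The maximum principle adapts the diagonal dominance argument of Ciesielski (1963) for univariate linear splines. Its treatment of the other coordinates resembles that in the backfitting theory of Mammen, Linton and Nielsen (1999). Solving likelihood equations by Brouwer's theorem goes back at least to Aitchison and Silvey (1958). Integrating out a coordinate is the idea of Linton and Nielsen (1995). Testing a score against a Riesz representer is standard in sieve estimation; see Shen (1997) and Chen and Shen (1998). Our contribution is to combine these into a short proof. Beyond elementary facts, it uses only Brouwer's theorem and two general inequalities for mixing sequences.

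Section 2 lists the assumptions. Sections 3 and 4 define the two smoothers and state the results, and the Appendix proves them.

## 2. Model assumptions

The dimension $d\ge2$ is fixed, and the data are the first $n$ terms of a sequence satisfying (1.1) and the following conditions.

**(A1)** Each $m_\alpha$ has a Lipschitz derivative on $[0,1]$.

**(A2)** $b'\in C^2(\mathbb R)$, and $b''>0$ everywhere.

**(A3)** $\sigma$ is bounded and measurable, and $\sup_i\mathrm E|\varepsilon_i|^{2+\eta}<\infty$ for some $\eta>1/2$.

**(A4)** The $\mathbf X_i$ have a common density $f$ on $\chi$, which is continuous and satisfies $0<c_f\le f\le C_f$.

**(A5)** The strong mixing coefficients of $\{(\mathbf X_i,\varepsilon_i)\}_{i\ge1}$ satisfy $\alpha(k)\le K_0e^{-\lambda_0k}$ for some $K_0,\lambda_0>0$.

LYH also assume that $m_1\in C^2$, that the marginal densities $f_\alpha$ are continuously differentiable, and that the errors are martingale differences. We do not use these conditions.

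Write $e_i=\sigma(\mathbf X_i)\varepsilon_i$. For a function $\varphi$ on $\chi$, possibly random, set

$$\mathrm E\varphi=\int_\chi\varphi f,\qquad \mathrm E_n\varphi=\frac1n\sum_{i=1}^n\varphi(\mathbf X_i),\qquad \mathrm E_n(e\varphi)=\frac1n\sum_{i=1}^ne_i\varphi(\mathbf X_i),$$

and define $\mathrm E_n(Y\varphi)$ likewise. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the supremum norm and the Lebesgue $L^1$ norm. The vector $\mathbf u_{-\alpha}$ is $\mathbf u$ without its $\alpha$th coordinate.

## 3. Oracle smoothers

The kernel and bandwidth are chosen as in LYH.

**(A6)** $K$ is a symmetric probability density that is Lipschitz on $[-1,1]$ and zero elsewhere. For some $c_h>0$, $h=O(n^{-1/5})$ and $h^{-1}=O\{n^{1/5}(\log n)^{c_h}\}$.

Jumps of $K$ at $\pm1$ are allowed. Put $K_h(s)=K(s/h)/h$ and $k_x(\mathbf u)=K_h(u_1-x)$. Fix a compact interval $A$. LYH take one whose interior contains the range of $m_1$, but any choice will do here. For $x\in[0,1]$, the oracle smoother is

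$$\tilde m_{\mathrm K,1}(x)=\operatorname*{argmax}_{a\in A}\tilde l(a,x),\qquad \tilde l(a,x)=\mathrm E_n\big[k_x\{Y(a+m_{-1})-b(a+m_{-1})\}\big].\tag{3.1}$$

Primes on likelihoods denote derivatives in $a$. The only property of (3.1) that we need is its stability under perturbation of the score.

**THEOREM 1.** *Under (A1)–(A6) there is a constant $C$ such that, almost surely for all large $n$, the following holds. For every $x\in[0,1]$ the maximizer in (3.1) is unique, and any maximizer $a^*$ over $A$ of any differentiable function $l$ satisfies*

$$|a^*-\tilde m_{\mathrm K,1}(x)|\le C\sup_{a\in A}|l'(a)-\tilde l'(a,x)|.$$

## 4. Spline-backfitted kernel estimators

Let $H=1/(N+1)$ and $\xi_J=JH$ for $0\le J\le N+1$, where $N$ satisfies the following condition.

**(A7)** $N/(n^{1/4}\log n)$ is bounded away from zero and infinity.

The hat functions $B_J(s)=(1-|s-\xi_J|/H)_+$ are nonnegative and sum to one on $[0,1]$. For $j=(J,\alpha)$ write $B_j(\mathbf u)=B_J(u_\alpha)$. The span $G_n$ of all the $B_j$ is the space of additive linear splines, and it contains the constants. The first step is

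$$\hat m=\operatorname*{argmax}_{g\in G_n}\hat L(g),\qquad \hat L(g)=\mathrm E_n\{Yg-b(g)\}.$$

Decompose $\hat m=\hat c+\sum_\alpha\hat m_\alpha$ with $\mathrm E_n\hat m_\alpha=0$, and put $\hat m_{-1}=\hat m-\hat m_1$. The second step is

$$\hat m_{\mathrm{SBK},1}(x)=\operatorname*{argmax}_{a\in A}\hat l(a,x),\qquad \hat l(a,x)=\mathrm E_n\big[k_x\{Y(a+\hat m_{-1})-b(a+\hat m_{-1})\}\big].\tag{4.1}$$

**THEOREM 2.** *Under (A1)–(A7), both steps are uniquely defined almost surely for all large $n$, and*

$$\sup_{x\in[0,1]}\big|\hat m_{\mathrm{SBK},1}(x)-\tilde m_{\mathrm K,1}(x)\big|=O_{a.s.}\big\{n^{-1/2}(\log n)^{1/2}\big\}.$$

This contains Theorem 4 of LYH. Since $h\log n\to0$, Slutsky's theorem gives the usual consequence.

**COROLLARY 1.** *Under (A1)–(A7), let $x\in[0,1]$ and let $\mu_n$ be any real sequence. If $\sqrt{nh}\{\tilde m_{\mathrm K,1}(x)-\mu_n\}$ converges in law, then $\sqrt{nh}\{\hat m_{\mathrm{SBK},1}(x)-\mu_n\}$ has the same limit.*

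**Remark.** Theorem 5 of the LYH preprint is a separate assertion: that the feasible and oracle estimators of $c$ differ by $o_p(n^{-1/2})$. We do not claim it, and it fails as stated. Take independent data with uniform design, identity link, standard normal errors and $m(\mathbf u)=u_1-1/2$. The two estimators eventually equal $\mathrm E_nY$ and $\mathrm E_n(Y-m_1)$, so $\sqrt n$ times their difference tends in law to $N(0,1/12)$. The cause is the empirical centering of $\hat m_1$. This is harmless at the rate of Theorem 2; see (A.10).

## APPENDIX A: PROOFS

### A.1. Preliminaries

Assumptions (A1)–(A7) are in force, and $C$ denotes a positive constant that may change from line to line. Since $\eta>1/2$, we can fix $\kappa$ with

$$\frac7{20}<\kappa<\min\Big\{\frac38,\ \frac34-\frac1{2+\eta}\Big\}.$$

Put $r=n^{-\kappa}$ and $\rho=n^{-1/2}(\log n)^{1/2}$. By (A6) and (A7),

$$H^2+r^2/h=o(\rho),\qquad \rho=o(r),\qquad r=o(H).\tag{A.1}$$

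Let $\bar m_\alpha$ be the linear interpolant of $m_\alpha$ at the knots, and let $\bar m=c+\sum_\alpha\bar m_\alpha\in G_n$. By (A1) and the mean value theorem, $|m_\alpha'-\bar m_\alpha'|\le CH$ between knots. Hence, for a fixed $C_0$,

$$\sum_\alpha\|m_\alpha-\bar m_\alpha\|_\infty\le C_0H^2.\tag{A.2}$$

We quote two inequalities, neither of which requires stationarity.

**LEMMA A.1.** *Let $U_1,U_2,\dots$ be centered real random variables whose strong mixing coefficients satisfy the bound in (A5).*

(i) (Davydov (1968)) *$|\operatorname{Cov}(U_i,U_{i+k})|\le C\alpha(k)^{\eta/(2+\eta)}\big(\mathrm E|U_i|^{2+\eta}\,\mathrm E|U_{i+k}|^{2+\eta}\big)^{1/(2+\eta)}$.*

(ii) (Merlevède, Peligrad and Rio (2009), Theorem 2) *Suppose that $|U_i|\le M$ and $\operatorname{Var}U_i+2\sum_{k\ge1}|\operatorname{Cov}(U_i,U_{i+k})|\le V$ for all $i$. There is $C$, depending only on $K_0$ and $\lambda_0$, such that for $n\ge2$ and $y>0$,*

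$$\mathrm P\Big(\Big|\sum_{i=1}^nU_i\Big|\ge y\Big)\le2\exp\Big\{-\frac{y^2}{C(nV+M^2+yM\log^2n)}\Big\}.$$

Part (ii) is published under the condition $\alpha(k)\le e^{-2\gamma k}$ for some $\gamma>0$. This follows from (A5), because $\alpha(k)\le1/4$.

The $B_j$ are linearly dependent, so we fix a representation of each $g\in G_n$. Let $g_1=\int g\,d\mathbf u_{-1}$, and let $g_\alpha=\int g\,d\mathbf u_{-\alpha}-\int g\,d\mathbf u$ for $\alpha\ge2$. Then $g=\sum_\alpha g_\alpha=\sum_j\lambda_jB_j$ with $\lambda_{(J,\alpha)}=g_\alpha(\xi_J)$, and

$$\max_j|\lambda_j|\le2\|g\|_\infty,\qquad \|g_\alpha\|_1\le2\|g\|_1,\qquad H\sum_j|\lambda_j|\le C\|g\|_1.\tag{A.3}$$

The first two bounds are immediate. The third follows from the second, since the average absolute value of an affine function over an interval is comparable to the sum of its absolute values at the endpoints.

Define the inner product $\langle g,\varphi\rangle=\int_\chi g\varphi\,\nu$, where $\nu=b''(m)f$ is continuous and positive on $\chi$. The next lemma is the maximum principle.

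**LEMMA A.2.** *For all large $n$ and all $g\in G_n$,*

$$\|g\|_\infty\le CH^{-1}\max_j|\langle g,B_j\rangle|.$$

**Proof.** Let $M=H^{-1}\max_j|\langle g,B_j\rangle|$. By (A.3),

$$\|g\|_1^2\le C\langle g,g\rangle=C\sum_j\lambda_j\langle g,B_j\rangle\le CM\|g\|_1,$$

so $\|g\|_1\le CM$.

Choose $j=(J,\alpha)$ to maximize $|\lambda_j|$. Changing the sign of $g$ if necessary, assume $\lambda_j\ge0$. The hats sum to one, so $g_\alpha\ge\lambda_jB_j-\lambda_j(1-B_j)$. For $\beta\ne\alpha$, Fubini's theorem gives $|\langle g_\beta,B_j\rangle|\le CH\|g_\beta\|_1\le CHM$. Therefore

$$\lambda_j\langle2B_j-1,B_j\rangle\le\langle g_\alpha,B_j\rangle\le CHM.$$

Now $\int_0^1(2B_J-1)B_J=\frac13\int_0^1B_J\ge H/6$, including for the two boundary hats. The $\alpha$th marginal of $\nu$ is bounded below, and it varies by $o(1)$ on the support of $B_J$, uniformly in $J$. Thus $\langle2B_j-1,B_j\rangle\ge H/C$ for large $n$, and $\|g\|_\infty\le d\lambda_j\le CM$. □

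Call a nonrandom class $\mathcal F_n$ of functions on $\chi$ *regular* if, for some $C$ and all large $n$, it is covered by at most $n^C$ brackets $\{\varphi:\varphi^-\le\varphi\le\varphi^+\}$ with $|\varphi^\pm|\le C$ and $\mathrm E(\varphi^+-\varphi^-)\le C/n$. We use three sources of such classes.

* A uniformly bounded class is regular if it has polynomially many members. It is also regular if it is indexed by $t\in A\times[0,1]$ with $\|\varphi_t-\varphi_{t'}\|_\infty\le Cn|t-t'|$, as a grid of mesh $n^{-2}$ shows.
* The class $\{hk_x:x\in[0,1]\}$ is regular by the same grid. Indeed, for $|x-x'|\le n^{-2}$,
$$|hk_x-hk_{x'}|\le Cn^{-2}/h+C\,\mathbf 1\big\{\big||u_1-x'|-h\big|\le n^{-2}\big\}.$$
* Absolute values and pairwise products preserve regularity. This follows from $\big||\varphi|-|\varphi^-|\big|\le\varphi^+-\varphi^-$ and $|\varphi\psi-\varphi^-\psi^-|\le C(\varphi^+-\varphi^-)+C(\psi^+-\psi^-)$.

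The next lemma contains the only probabilistic argument in the proof.

**LEMMA A.3.** *Let $\mathcal F_n$ be regular. Almost surely, uniformly in $\varphi\in\mathcal F_n$ and $j$,*

$$|(\mathrm E_n-\mathrm E)\varphi|+|\mathrm E_n(e\varphi)|=O(\rho),\tag{A.4}$$

$$|(\mathrm E_n-\mathrm E)(\varphi B_j)|+|\mathrm E_n(e\varphi B_j)|=o(Hr).\tag{A.5}$$

*Consequently, almost surely for all large $n$,*

$$|(\mathrm E_n-\mathrm E)(\varphi g)|\le r\|g\|_\infty\qquad\text{for all }\varphi\in\mathcal F_n,\ g\in G_n.\tag{A.6}$$

**Proof.** Let $(B,p)$ be $(1,1)$ or $(B_j,H)$, so that $0\le B\le1$ and $\mathrm EB^2\le Cp$. Let $\zeta_i$ be one of the three sequences $1$, $\max(e_i,0)$ and $\max(-e_i,0)$. Then $\mathrm E(\zeta_i^2\mid\mathbf X_i)\le C$ and $\mathrm E\zeta_i^{2+\eta}\le C$. Since $\mathrm E(e_i\mid\mathbf X_i)=0$, it suffices to bound

$$S(\varphi)=\frac1n\sum_{i=1}^n\big[\zeta_i(\varphi B)(\mathbf X_i)-\mathrm E\{\zeta_i(\varphi B)(\mathbf X_i)\}\big].$$

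Within a bracket, $S(\varphi^-)-C/n\le S(\varphi)\le S(\varphi^+)+C/n$. So we need only consider bracket endpoints, which leaves polynomially many pairs $(\varphi,B)$.

Fix $\tau$ with $1/(2+\eta)<\tau<3/4-\kappa$. Since $\sum_i\mathrm P(\zeta_i>i^\tau)<\infty$, almost surely $\max_{i\le n}\zeta_i\le n^\tau$ for all large $n$. Also,

$$\mathrm E\,\zeta_i\mathbf 1\{\zeta_i>n^\tau\}\le Cn^{-\tau(1+\eta)}\le Cn^{\tau-1}.$$

Replacing $\zeta_i$ by $\zeta_i\mathbf 1\{\zeta_i\le n^\tau\}$ therefore changes $S$ by $O(n^{\tau-1})$, uniformly.

The resulting centered summands $U_i$ are bounded by $Cn^\tau$. By the Cauchy–Schwarz inequality and Lemma A.1(i), $|\operatorname{Cov}(U_i,U_{i+k})|\le C\min(p,e^{-k/C})$ for $k\ge0$. Hence Lemma A.1(ii) applies with $V=Cp(1+|\log p|)$. Take $y$ to be a sufficiently large multiple of $(nV\log n)^{1/2}+n^\tau\log^3n$. A union bound and the Borel–Cantelli lemma give, almost surely and uniformly,

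$$S(\varphi)=O\big(V^{1/2}\rho+n^{\tau-1}\log^3n\big).$$

For $p=1$ this is $O(\rho)$, since $\tau<2/5$. For $p=H$ it is $O\{(n^{-5/8}+n^{\tau-1})\log^3n\}$. This is $o(Hr)$, because $Hr$ has order $n^{-1/4-\kappa}/\log n$.

Finally, (A.6) follows by summing (A.5) over the $O(1/H)$ indices $j$ and using the first bound in (A.3). □

Only finitely many regular classes occur below. We work on an event of probability one on which Lemma A.3 holds for all of them, and we take $n$ large.

### A.2. Oracle smoothers

**Proof of Theorem 1.** For $h\le1/2$, the symmetry of $K$ gives $\mathrm Ek_x\ge c_f/2$ for every $x\in[0,1]$. By (A.4), which does not involve the knots, $(\mathrm E_n-\mathrm E)k_x=O(\rho/h)=o(1)$ uniformly in $x$. Hence, on $A\times[0,1]$,

$$-\tilde l''(a,x)=\mathrm E_n\{k_xb''(a+m_{-1})\}\ge1/C,$$

which proves uniqueness. Write $\tilde a=\tilde m_{\mathrm K,1}(x)$. Optimality over the interval $A$ gives $\tilde l'(\tilde a,x)(a^*-\tilde a)\le0\le l'(a^*)(a^*-\tilde a)$, also when a maximizer is an endpoint. Thus

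$$C^{-1}(a^*-\tilde a)^2\le\{\tilde l'(\tilde a,x)-\tilde l'(a^*,x)\}(a^*-\tilde a)\le\{l'(a^*)-\tilde l'(a^*,x)\}(a^*-\tilde a),$$

and the claim follows. □

### A.3. Spline-backfitted kernel estimators

Let $\mathcal D_n$ be the set of continuous functions $\Delta$ on $\chi$ that satisfy $\|\Delta\|_\infty\le r$ and lie within uniform distance $C_0H^2$ of $G_n$. Let $\Theta=\{m\}\cup\{a+m_{-1}:a\in A\}$. By (A2), the class $\{b''(\theta):\theta\in\Theta\}$ is regular.

**LEMMA A.4.** *Let $\mathcal F_n$ be regular. Almost surely, uniformly in $\varphi\in\mathcal F_n$, $\theta\in\Theta$ and $\Delta\in\mathcal D_n$,*

$$\mathrm E_n\big[\varphi\{b'(\theta+\Delta)-b'(\theta)\}\big]=\mathrm E\{\varphi b''(\theta)\Delta\}+O\big(r^2+H^2\,\mathrm E|\varphi|\big).$$

**Proof.** Since $b'''$ is bounded on compact sets, the left side is $\mathrm E_n\{\varphi b''(\theta)\Delta\}+O(r^2)$. Write $\Delta=g+R$ with $g\in G_n$ and $\|R\|_\infty\le C_0H^2$, so that $\|g\|_\infty\le2r$. Replacing $\mathrm E_n$ by $\mathrm E$ costs at most $2r^2$ on the part $g$, by (A.6). On the part $R$ it costs at most $CH^2(\mathrm E_n+\mathrm E)|\varphi|=O(H^2\mathrm E|\varphi|+H^2\rho)$, by (A.4). Finally, $H^2\rho=o(r^2)$ by (A.1). □

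**LEMMA A.5.** *Almost surely, $\hat L$ has a unique maximizer $\hat m$ for all large $n$, and $\|\hat m-m\|_\infty=o(r)$. Moreover,*

$$\mathrm E_n\big[g\{b'(\hat m)-b'(m)\}\big]=\mathrm E_n(eg)\qquad\text{for all }g\in G_n.\tag{A.7}$$

**Proof.** The set $\mathcal B=\{g\in G_n:\|g-m\|_\infty\le r\}$ is compact and convex, and it contains $\bar m$. Define the continuous map $Tg=g+\nabla\hat L(g)$, where the gradient is taken in $(G_n,\langle\cdot,\cdot\rangle)$.

For $g\in\mathcal B$ we have $g-m\in\mathcal D_n$, by (A.2). Apply Lemma A.4 with $\varphi=B_j$ and $\theta=m$, and use (A.5), (A.2) and (A.1). Uniformly in $g\in\mathcal B$ and $j$,

$$\begin{aligned}\langle Tg-\bar m,B_j\rangle&=\langle g-\bar m,B_j\rangle+\mathrm E_n(eB_j)-\mathrm E_n\big[B_j\{b'(g)-b'(m)\}\big]\\&=\langle m-\bar m,B_j\rangle+\mathrm E_n(eB_j)+O(r^2+H^3)=o(Hr).\end{aligned}$$

By Lemma A.2 and (A.2), $\sup_{g\in\mathcal B}\|Tg-m\|_\infty=o(r)$. So $T$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point $\hat m$, which lies within $o(r)$ of $m$. The equation $\nabla\hat L(\hat m)=0$ is (A.7). Since $\hat L$ is concave, $\hat m$ maximizes it over $G_n$.

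If $\hat m+g$ is also a maximizer, strict convexity of $b$ forces $g(\mathbf X_i)=0$ for all $i\le n$. Then (A.6), with $\varphi=b''(m)B_j$, gives $|\langle g,B_j\rangle|\le r\|g\|_\infty$. Lemma A.2 yields $\|g\|_\infty\le C(r/H)\|g\|_\infty$, so $g=0$. □

**Proof of Theorem 2.** Lemma A.5 defines the first step. The second is unique because $\mathrm E_nk_x>0$, as shown in Section A.2, so that $\hat l(\cdot,x)$ is strictly concave. By Theorem 1, it remains to prove that, uniformly in $t=(a,x)\in A\times[0,1]$,

$$D(t):=\tilde l'(a,x)-\hat l'(a,x)=\mathrm E_n\big[k_x\{b'(a+\hat m_{-1})-b'(a+m_{-1})\}\big]=O(\rho).\tag{A.8}$$

*Step 1: centering.* Put $\Delta=\hat m-m$ and $\Delta_{-1}=\hat m_{-1}-m_{-1}$. By additivity and $\mathrm Em_1=0$,

$$\Delta_{-1}(\mathbf u_{-1})=\int_0^1\Delta(\mathbf u)f_1(u_1)\,du_1-\mathrm E\hat m_1.\tag{A.9}$$

The spline $g(\mathbf u)=(\hat m-\bar m)(u_1,0,\dots,0)$ differs from $\hat m_1-\bar m_1$ by a constant, and $\|g\|_\infty\le r$. Since $\mathrm E_n\hat m_1=0$, (A.4) and (A.6) give

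$$|\mathrm E\hat m_1|\le|(\mathrm E_n-\mathrm E)\bar m_1|+|(\mathrm E_n-\mathrm E)g|=O(\rho+r^2)=O(\rho).\tag{A.10}$$

Hence $\|\Delta_{-1}\|_\infty=o(r)$. By (A.2), both $\Delta$ and $\Delta_{-1}$ belong to $\mathcal D_n$.

*Step 2: integrating out the kernel.* Apply Lemma A.4 to $\Delta_{-1}$ with $\varphi=hk_x$ and $\theta=a+m_{-1}$, and divide by $h$. Since $\mathrm Ek_x\le C_f$,

$$D(t)=\mathrm E\{k_xb''(a+m_{-1})\Delta_{-1}\}+O(r^2/h+H^2).$$

Substitute (A.9), and use (A.10), (A.1) and Fubini's theorem. This gives

$$D(t)=\int_\chi\psi_t\Delta+O(\rho),\tag{A.11}$$

where

$$\psi_t(\mathbf u)=f_1(u_1)\,b''\{a+m_{-1}(\mathbf u_{-1})\}\int_0^1K_h(s-x)f(s,\mathbf u_{-1})\,ds.$$

The function $\psi_t$ is nonrandom, and $\|\psi_t\|_\infty\le C$. Since $K$ has bounded variation, $\int|K_h(s-x)-K_h(s-x')|\,ds\le C|x-x'|/h$. Therefore $\|\psi_t-\psi_{t'}\|_\infty\le C|t-t'|/h$.

*Step 3: the likelihood equation.* Define $w_t\in G_n$ by

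$$\langle w_t,g\rangle=\int_\chi\psi_tg\qquad\text{for all }g\in G_n.$$

As $\|B_j\|_1\le H$, Lemma A.2 gives $\|w_t\|_\infty\le C$ and $\|w_t-w_{t'}\|_\infty\le C|t-t'|/h$. So the nonrandom class $\{w_t\}$ is regular. Now use, in turn, (A.2), Lemma A.4 with $\varphi=w_t$ and $\theta=m$, and (A.7):

$$\begin{aligned}\int_\chi\psi_t\Delta&=\langle w_t,\Delta\rangle+O(H^2)\\&=\mathrm E_n\big[w_t\{b'(\hat m)-b'(m)\}\big]+O(r^2+H^2)\\&=\mathrm E_n(ew_t)+O(r^2+H^2).\end{aligned}$$

By (A.4) and (A.1), this is $O(\rho)$ uniformly in $t$. With (A.11), it proves (A.8) and hence the theorem. □

## REFERENCES

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* **29** 813–828.

Chen, X. and Shen, X. (1998). Sieve extremum estimates for weakly dependent data. *Econometrica* **66** 289–314.

Ciesielski, Z. (1963). Properties of the orthonormal Franklin system. *Studia Math.* **23** 141–157.

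Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

Gregory, K., Mammen, E. and Wahl, M. (2016). Statistical inference in sparse high-dimensional additive models. arXiv:1603.07632.

Hastie, T. J. and Tibshirani, R. J. (1990). *Generalized Additive Models.* Chapman and Hall.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32** 2412–2443.

Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–100.

Liu, R., Härdle, W. K. and Zhang, G. (2017). Statistical inference for generalized additive partially linear models. *J. Multivariate Anal.* **162** 1–15. arXiv:2009.04793.

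Liu, R., Yang, L. and Härdle, W. K. (2013). Oracally efficient two-step estimation of generalized additive model. *J. Amer. Statist. Assoc.* **108** 619–631.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* **5** 273–292. arXiv:1202.4777.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

Stone, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. *Ann. Statist.* **35** 2474–2503.

Yu, K., Park, B. U. and Mammen, E. (2008). Smooth backfitting in generalized additive models. *Ann. Statist.* **36** 228–260.
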